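\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2cm,includefoot]{geometry}
\usepackage{enumitem}

\newcommand{\I}{\iota}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\avg}[1]{\langle #1\rangle}
\DeclareMathOperator{\Ch}{Ch}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\numberwithin{equation}{section}

\begin{document}
\title{Exact recovery and the resolution limit in\\ super-resolution multi-reference alignment}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In super-resolution multi-reference alignment, a signal of length $M=KL$ is observed through noisy, randomly shifted copies with $L$ samples each. Bendory, Jaffe, Leeb, Sharon and Singer showed that a Gaussian prior singles out one maximizer of the posterior. Their theorem does not say whether this maximizer is the true signal. We prove that for power-law priors and large $K$ and $L$ it is, with probability $1-e^{-cL}$, when $L\geq C\sqrt M$ and the number of observations grows faster than $1/\mathrm{SNR}^3$. For spectra decaying as $|\omega|^{-\beta}$ with $1\leq\beta<3$, we find the exact exponent: the probability of failure is $\min\{1,Ke^{-\kappa L}\}e^{o(L)}$. Consequently, with unlimited data, exact recovery has a sharp resolution limit at $M=e^{(\kappa+o(1))L}$. For the Brownian prior this limit is $(3/2)^{L/2+o(L)}$. For $\beta>3$ there is no limit. The exponent is attained by a polynomial-time algorithm that assembles the signal from its low-resolution components.
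\end{abstract}

\section{Introduction}

\paragraph{Model.}
The model of~\cite{BJLSS} consists of $N$ independent observations
\begin{equation}\label{eq:model}
y=PR_sx+\varepsilon,\qquad s\sim\mathrm{Uniform}(\Z_M),\qquad \varepsilon\sim\mathcal N(0,\sigma^2I).
\end{equation}
Here $x\in\R^M$ with $M=KL$, the shift is $(R_sx)[n]=x[n-s]$, the operator $P$ keeps every $K$-th entry, and $\sigma$ is known. Each observation is a noisy shift of one of the $K$ sub-signals $(x[k+\ell K])_{\ell=0}^{L-1}$. Permuting the sub-signals and shifting each of them separately leaves the law of $y$ unchanged. These operations form a group $G_{\Pi,L}$ of order $K!L^K$. The data can reveal at most the orbit $G_{\Pi,L}x$, whereas the goal is to find $x$ up to one of its $M$ cyclic shifts. A prior has to supply the difference.

\paragraph{Priors on the power spectrum.}
A \emph{decaying spectrum} is an even function $f$ that is positive, continuous and strictly decreasing on $(0,\pi]$. Throughout, $x\sim\mathcal N(0,\Sigma)$, where $\Sigma$ is circulant with eigenvalues
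\begin{equation}\label{eq:prior}
f(\omega_k),\qquad \omega_k=2\pi k/M,\qquad -M/2<k\leq M/2,\quad k\neq0,
\end{equation}
for a fixed decaying spectrum $f$. The eigenvalue at $k=0$ is any positive number. The main examples are the power laws $f\asymp|\omega|^{-\beta}$. The random signals in the experiments of~\cite{BJLSS} have $\beta=1$, Brownian signals have $\beta=2$, and $\beta>3$ corresponds to sampling a differentiable function on finer and finer grids.

\paragraph{Uniqueness and recovery.}
The main theorem of~\cite{BJLSS} concerns $N/\sigma^6\to\infty$, $L\leq192$, and $K$ up to about $L/6$. It concludes that, for almost any Gaussian prior, the posterior has a single maximizer. That maximizer may be the wrong signal. Indeed, as $\Sigma$ approaches the identity, the posterior becomes uniform on the orbit, and the probability that its maximizer is a shift of $x$ tends to $M/(K!L^K)$. It is therefore a separate question when the high-resolution signal is actually recovered. A second question, left open in~\cite[Section~4]{BJLSS}, is whether the right element of the orbit can be found efficiently.

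\paragraph{Main contributions.}
We answer both questions. The formal statements appear in Section~\ref{sec:analysis}.

\begin{thm}[informal]
Let $f\asymp|\omega|^{-\beta}$ with $\beta>0$, and let $K$ and $L$ be large.
\begin{enumerate}
\item If $L\geq C\sqrt M$, $\sigma\to\infty$ and $N/\sigma^6\to\infty$, then with probability at least $1-e^{-cL}$ the maximizer of the limiting posterior is $x$ itself, up to a cyclic shift.
\item If $1\leq\beta<3$, the probability that it is not $x$ equals $\min\{1,Ke^{-\kappa L}\}e^{o(L)}$, where $\kappa=\kappa(f)>0$. With enough observations, this holds with no upper restriction on $K$. Hence recovery succeeds with probability tending to one if $M\leq e^{(\kappa-\delta)L}$, and every method fails with probability tending to one if $M\geq e^{(\kappa+\delta)L}$.
\item If $\beta>3$ and there are enough observations, the probability of failure is at most $K^{-cL}$. A fixed number of samples per observation then supports arbitrarily high resolution.
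\end{enumerate}
\end{thm}

For the standard discrete power laws with $1\leq\beta\leq2$ we compute $\kappa$ in closed form. At the two endpoints, $e^{2\kappa}=32/(3\pi^2)$ and $e^{2\kappa}=3/2$.

\paragraph{Ordering algorithms.}
All our upper bounds on the probability of failure are attained by algorithms that pass from the orbit to the signal in $O(M^2L)$ operations, with a constant depending on the prior and on the slack in the exponent. It was suggested in~\cite{BJLSS} that this step makes super-resolution computationally harder than recovering the orbit. Under the priors above and for large $K$ and $L$, it adds only polynomial cost. We make no claim about the cost of estimating the orbit.

\paragraph{Remark on terminology and notation.}
We write $\I=\sqrt{-1}$ and $\avg F=\frac1{2\pi}\int_{-\pi}^{\pi}F(\omega)\,d\omega$. The set of cyclic shifts of $x$ is $\Z_Mx$. Constants $c,C>0$, and those implicit in $\lesssim$ and $\asymp$, never depend on $K$ or $L$. As in~\cite{BJLSS}, the limit in $N$ and $\sigma$ is taken with $K$ and $L$ fixed. We always assume $L\geq3$.

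\section{Background on multi-reference alignment and seriation}\label{sec:background}

For $K=1$, a signal with non-vanishing Fourier transform is determined up to a shift by the third moment, or bispectrum~\cite{BBMZS}, and order $\sigma^6$ observations are necessary~\cite{PWBRS}. Finding the orbit $G_{\Pi,L}x$ is the heterogeneous version of this problem~\cite{PWBRS,BBLS,BBKNPW}. Parameter counting and computer verification place its third-moment threshold near $K=L/6$~\cite{BBKNPW,BJLSS}. Later work treats two-dimensional super-resolution with denoisers~\cite{STGB} and orbit recovery under other projections~\cite{BKBE,WW}. We are not aware of an earlier analysis of the probability that the prior selects the correct element of the orbit.

This selection is a problem of circular seriation, that is, of recovering a hidden cyclic order~\cite{RKA}. The closest sharp results concern hidden Hamiltonian cycles~\cite{BDTWX} and hidden nearest-neighbor graphs~\cite{DWXY}. In those models the edge weights are independent, and the threshold is given by a R\'enyi divergence. Our lower bound borrows from~\cite{DWXY} the idea of trying one local rearrangement at many separated places. In our setting the pairwise distances are dependent, and the underlying process may have long memory. Our algorithm is based on Hoeffding's test by empirical divergence~\cite{Hoeffding}.

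The Chernoff information between two laws with densities $p_0,p_1$ is
\[
\Ch(p_0,p_1)=\max_{0\leq\theta\leq1}\Big(-\log\int p_0^{\theta}p_1^{1-\theta}\Big).
\]
Like the Kullback--Leibler divergence $\KL$, it cannot increase when a map is applied to both laws. By Jensen's inequality, every law $\nu$ satisfies
\begin{equation}\label{eq:chernoff}
\Ch(p_0,p_1)\leq\max\{\KL(\nu\|p_0),\KL(\nu\|p_1)\}.
\end{equation}
We also use Cram\'er's theorem~\cite{DZ}: if i.i.d.\ vectors have a log-moment generating function that is finite near zero, their averages satisfy a large deviation principle whose rate function is its Legendre transform. Finally, we use the standard bound
\begin{equation}\label{eq:smallball}
\Prob(\chi_n^2\leq tn)\leq(et)^{n/2}.
\end{equation}

\section{Analysis}\label{sec:analysis}

Let $p$ be the prior density, and let $\nu_x$ be the probability measure on $G_{\Pi,L}x$ with weights proportional to $p$. Let $x^\star$ be a heaviest atom of $\nu_x$, and put
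\[
\Err(K,L)=\Prob(x^\star\notin\Z_Mx).
\]
The first result shows that $\Err$ is the optimal probability of failure in~\eqref{eq:model}.

\begin{thm}\label{thm:posterior}
There is an absolute constant $c_0>0$ with the following property. Fix $K$ and $L$, and set $q=3$ if $K\leq c_0L$ and $q=M$ otherwise.
\begin{enumerate}[label=(\roman*)]
\item Almost surely, $x^\star$ is unique up to a cyclic shift.
\item If $N/(1+\sigma)^{2q}\to\infty$, the posterior converges weakly to $\nu_x$ in probability, and there is an estimator $\hat x$ with $\dist(\hat x,\Z_Mx^\star)\to0$ in probability.
\item As $t\to0$, we have $\Prob(\dist(\hat x,\Z_Mx)>t)\geq\Err(K,L)-o(1)$, uniformly over $N$, $\sigma$ and all estimators $\hat x$.
\end{enumerate}
\end{thm}

To state the main result, we introduce the condition
\begin{equation}\label{eq:rough}
\avg{\omega^2f}<\infty,
\end{equation}
which for power laws means $\beta<3$. Under this condition, let $(X_i)_{i\in\Z}$ be a centered Gaussian process with
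\[
\E(X_i-X_j)^2=2\gamma(i-j),\qquad \gamma(j)=\avg{(1-\cos j\omega)f}.
\]
For an injection $\psi$ from a set containing $\{-w,\dots,w\}$ into $\Z$, let $\Ch_w(\psi)$ be the Chernoff information between the laws of
\[
(X_i-X_0)_{0<|i|\leq w}\qquad\text{and}\qquad (X_{\psi(i)}-X_{\psi(0)})_{0<|i|\leq w}.
\]
It is non-decreasing in $w$. A permutation $\tau$ of $\Z$ is \emph{local} if it moves finitely many points. We define
\begin{equation}\label{eq:kappa}
\kappa_\tau=\lim_{w\to\infty}\Ch_w(\tau),\qquad \kappa=\inf\{\kappa_\tau:\ \tau\text{ local},\ \tau\neq\mathrm{id}\}.
\end{equation}
Lemma~\ref{lem:det} expresses $\kappa_\tau$ through a finite determinant.

\begin{thm}\label{thm:main}
Let $f$ be a decaying spectrum and let $\delta>0$. Below, ``large'' means larger than a constant depending only on $f$ and $\delta$, and $c>0$ depends only on $f$.
\begin{enumerate}[label=(\alph*)]
\item If~\eqref{eq:rough} holds, then $\Err(K,L)\leq M^2e^{-cL}$ for all $K$ and all large $L$.
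\item If~\eqref{eq:rough} holds, then $0<\kappa<\infty$, and for all large $K$ and $L$,
\[
\Err(K,L)\geq(1-\delta)\,\frac{Ke^{-(\kappa+\delta)L}}{1+Ke^{-(\kappa+\delta)L}}.
\]
\item If~\eqref{eq:rough} holds and $\avg f=\infty$, then for all large $K$ and $L$,
\[
\Err(K,L)\leq Ke^{-(\kappa-\delta)L}.
\]
\item Let $f\asymp|\omega|^{-\beta}$, and let $K$ and $L$ be large. Then $\Err(K,L)\leq M^2(\log K)^{-cL}$ if $\beta=3$, and $\Err(K,L)\leq K^{-cL}$ if $\beta>3$.
\end{enumerate}
The bounds in (a), (c) and (d) are attained by algorithms that take any element of $G_{\Pi,L}x$ as input and use $O_{f,\delta}(M^2L)$ operations.
\end{thm}

\begin{thm}\label{thm:explicit}
If $f(\omega)=|2\sin(\omega/2)|^{-\beta}$ with $1\leq\beta\leq2$, then the infimum in~\eqref{eq:kappa} is attained by an adjacent transposition, and
\[
\kappa=\frac12\log\frac{\Gamma(3-\beta)\,\Gamma(3+\beta)}{4\,\Gamma(2-\beta/2)^2\,\Gamma(2+\beta/2)^2}.
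\]
\end{thm}

This section proves Theorem~\ref{thm:posterior} and the lower bound in Theorem~\ref{thm:main}. The upper bounds are proved in Section~\ref{sec:alg}, and Theorem~\ref{thm:explicit} in Section~\ref{sec:explicit}.

\subsection{Reduction to an ordering problem}\label{sec:reduction}

The noiseless observations are the vectors
\[
z_m=(x[m+\ell K])_{\ell=0}^{L-1}\in\R^L,\qquad m\in\Z_M.
\]
They are almost surely distinct, and $z_{m+K}=R_{-1}z_m$. The group $G_{\Pi,L}$ consists of the permutations of $\Z_M$ that commute with $m\mapsto m+K$. Knowing the orbit is the same as knowing the unordered set $\{z_m\}$.

To recover $x$ from this set, it suffices to find the unordered pair of neighbors $\{z_{m-1},z_{m+1}\}$ of each point $z_m$. These pairs define a cycle. Since $L\geq3$, there is exactly one orientation of the cycle in which advancing $K$ steps applies $R_{-1}$. Reading the first coordinates of the points in that orientation gives a cyclic shift of $x$.

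\subsection{Identifying the orbit $G_{\Pi,L}x$}

The range verified in~\cite{BJLSS} ends at $L=192$, and we need large $L$. The following proposition makes our results unconditional. Its constant is much smaller than $1/6$, and we do not try to optimize it.

\begin{prop}\label{prop:orbit}
There is an absolute constant $c_0>0$ such that, if $K\leq c_0L$, the third moment $\frac1M\sum_mz_m^{\otimes3}$ determines $G_{\Pi,L}x$ for almost every $x\in\R^M$.
\end{prop}

The proof is in Appendix~\ref{app:orbit}. The argument below shows that Theorem~\ref{thm:posterior} holds with any $q\geq2$ for which the first $q$ moments determine almost every orbit.

\begin{proof}[Proof of Theorem~\ref{thm:posterior}]
(i) As in~\cite[Lemma~3.6]{BJLSS}, for $g,g'\in G_{\Pi,L}$ the equation $p(gx)=p(g'x)$ defines a null set unless $g'g^{-1}$ commutes with $\Sigma$. The treatment of circulant priors in~\cite{BJLSS} assumes distinct eigenvalues, which fails here because $f$ is even, so we argue directly. On vectors of mean zero, the top eigenspace of $\Sigma$ is spanned by the frequencies $\pm1$. A permutation commuting with $\Sigma$ commutes with the projector onto this space, whose entries are $\frac2M\cos(2\pi(m-m')/M)$. It is therefore a rotation or a reflection of $\Z_M$. Reflections do not commute with $m\mapsto m+K$ when $L\geq3$.

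(ii) The first $q$ moments of the uniform law on $\{z_m\}$ determine almost every orbit. For $K\leq c_0L$ this is Proposition~\ref{prop:orbit}. For $q=M$, Newton's identities recover the polynomial $t\mapsto\prod_m(1+\langle t,z_m\rangle)$, and hence the points. Averages of Hermite polynomials of the observations estimate these moments without bias and with variance $O_x((1+\sigma)^{2q}/N)$. Let $\tilde x$ be a signal whose moments are closest to the estimates. The moment map is continuous, and it is proper because the second moment determines $\|x\|$. Thus
\begin{equation}\label{eq:consistent}
\dist(\tilde x,G_{\Pi,L}x)\to0\quad\text{in probability}.
\end{equation}
By (i) and continuity, a maximizer $\hat x$ of $p$ on the orbit of $\tilde x$ has the required property.

For bounded continuous $\phi$, the function $\bar\phi(x)=\int\phi\,d\nu_x$ is bounded, continuous and invariant under $G_{\Pi,L}$. Since the likelihood is invariant, $\E[\phi(x)\mid\text{data}]=\E[\bar\phi(x)\mid\text{data}]$. By~\eqref{eq:consistent}, $\bar\phi(\tilde x)\to\bar\phi(x)$ in $L^2$. The conditional expectation is the best predictor in $L^2$, so it converges to $\bar\phi(x)$ as well. This proves the convergence of the posterior.

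(iii) Given its orbit, $x$ has law $\nu_x$ and is independent of the data. If the points of the orbit are more than $2t$ apart, at most one shift class comes within distance $t$ of $\hat x$. The conditional probability of success is then at most $\nu_x(\Z_Mx^\star)$, whose expectation is $1-\Err$. The separation holds with probability tending to one as $t\to0$.
\end{proof}

The last argument also shows that every rule that sees only the orbit fails with probability at least $\Err$. We may therefore bound $\Err$ from above by analyzing any such rule.

\subsection{Identifying the true high-resolution signal from the orbit}

\subsubsection{Increments and aliasing}

Let $(a_i)$ and $(b_i)$ be finitely supported real sequences, each with sum zero, and write $\hat a(\omega)=\sum_ia_ie^{\I i\omega}$. The cross-covariance of $\sum_ia_iz_{m+i}$ and $\sum_ib_iz_{m+i}$ is a circulant $L\times L$ matrix with eigenvalues
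\begin{equation}\label{eq:alias}
\frac1K\sum_{k\equiv r\ (\mathrm{mod}\ L)}f(\omega_k)\,\hat a(\omega_k)\overline{\hat b(\omega_k)},\qquad r\in\Z_L,
\end{equation}
where the term $k=0$ is zero.

Fix $0<\epsilon\leq1/100$. Call a frequency $r\in(-L/2,L/2]$ \emph{retained} if $|r|>\epsilon L$, and let $H$ be the orthogonal projection of $\R^L$ onto the retained frequencies. It commutes with shifts and has rank $L'\geq(1-2\epsilon)L-1$. With independent standard normal variables $g_r$,
\begin{equation}\label{eq:mu}
\|H(z_{m+j}-z_m)\|^2\overset{d}{=}\sum_{r\text{ retained}}\mu_r(j)g_r^2,\qquad
\mu_r(j)=\frac1K\sum_{k\equiv r}f(\omega_k)|e^{\I j\omega_k}-1|^2.
\end{equation}
We write $\mu^h_r$ and $\gamma_h$ for the quantities obtained by replacing $f$ with $h$.

\begin{lemma}\label{lem:riemann}
Assume~\eqref{eq:rough}, and let $\phi$ be continuous and periodic with $\phi=O(\omega^2)$. The sums $\frac1K\sum_{k\equiv r}(f\phi)(\omega_k)$ are bounded uniformly in $K$, $L$ and retained $r$. As $K\to\infty$ they converge to $\avg{f\phi}$, uniformly in $L$ and retained $r$. Also, $\frac1M\sum_{k\neq0}(f\phi)(\omega_k)\to\avg{f\phi}$ as $M\to\infty$.
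\end{lemma}

\begin{proof}
The nodes have spacing $2\pi/K$ and lie at distance at least $2\pi\epsilon/K$ from zero. For a node $\omega>0$, monotonicity gives
\[
\frac{\omega^2f(\omega)}K\leq\frac4{\pi\epsilon}\int_{\omega-\pi\epsilon/K}^{\omega}t^2f(t)\,dt.
\]
The nodes in $[-\eta,\eta]$ thus contribute at most $C_\epsilon\int_0^\eta t^2f$, which is bounded and tends to zero with $\eta$. The other nodes form a Riemann sum of a continuous function. The same argument applies to the full grid.
\end{proof}

\begin{lemma}\label{lem:gap}
Assume~\eqref{eq:rough}, and let $\eta_0=(f(\pi/3)-f(2\pi/3))/10>0$. Then $\gamma(j)\geq\gamma(1)+\eta_0$ for all $|j|\geq2$. The same holds with $f$ replaced by $\min(f,A)$, for any $A\geq f(\pi/3)$.
\end{lemma}

\begin{proof}
Writing $f$ as a constant plus a mixture of indicators of intervals $[-t,t]$ gives
\[
\gamma(j)-\gamma(1)=\frac1\pi\int_0^\pi\Big(\sin t-\frac{\sin jt}j\Big)\,d(-f)(t).
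\]
The integrand is non-negative because $|\sin jt|\leq|j|\sin t$. On $[\pi/3,2\pi/3]$ it is at least $(\sqrt3-1)/2>\pi/10$.
\end{proof}

\subsubsection{The cost of a local permutation}

Assume~\eqref{eq:rough}. Let $u_{i,j}$ and $v_i$ be the real sequences in $\ell^2(\Z)$ with Fourier transforms $(e^{\I i\omega}-e^{\I j\omega})\sqrt f$ and $e^{\I i\omega}/\sqrt f$, respectively. Inner products of the $u_{i,j}$ are covariances of the increments $X_i-X_j$, and $\langle v_i,u_{j,k}\rangle=\delta_{ij}-\delta_{ik}$. The $u_{i,j}$ span a dense subspace. Indeed, if $\phi$ is orthogonal to all of them, the integrable function $\overline{\hat\phi}\,(e^{\I\omega}-1)\sqrt f$ has no nonzero Fourier coefficient.

For a local permutation $\tau$, define
\begin{equation}\label{eq:T}
T\phi=\phi+\sum_i\langle v_i,\phi\rangle u_{\tau(i),i},\qquad V=V_\tau=T^*T.
\end{equation}
Let $F$ be the span of the vectors $u_{\tau(i),i}$ and $v_i$ with $\tau(i)\neq i$. The operator $T$ preserves the finite-dimensional space $F$ and is the identity on $F^\perp$. Determinants and traces are taken on $F$.

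\begin{lemma}\label{lem:det}
If $\tau\neq\mathrm{id}$ is local, then $\det V=1$, $V\neq I$, and
\[
\kappa_\tau=\max_{0\leq\theta\leq1}\tfrac12\log\det\big(I+\theta(V-I)\big).
\]
\end{lemma}

\begin{proof}
We have $Tu_{j,k}=u_{\tau(j),\tau(k)}$. Hence $T$ has finite order and $\det V=1$. Some $i$ satisfies $|\tau(i+1)-\tau(i)|\geq2$, so $T$ is not an isometry by Lemma~\ref{lem:gap}. In an orthonormal basis of $\mathrm{span}\{u_{i,0}:|i|\leq w\}$, the two laws defining $\Ch_w(\tau)$ have covariances $I$ and $V_w$, the compression of $V$ to this space. A Gaussian integral gives
\[
\Ch_w(\tau)=\max_{0\leq\theta\leq1}\tfrac12\big[\log\det(I+\theta(V_w-I))-\theta\log\det V_w\big].
\]
Since $V-I$ has finite rank, its compressions converge to it in trace norm. The bracket therefore converges uniformly in $\theta$.
\end{proof}

\subsubsection{The lower bound}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
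Lemma~\ref{lem:det} shows that $\kappa<\infty$. Once the lower bound is proved, $\kappa>0$ follows by comparing it with part (a) at $K=L$. The proof of (a) does not use (b).

Fix $\tau\neq\mathrm{id}$ with $\kappa_\tau<\kappa+\delta/4$, and let $S$ be the set of points it moves. We apply $\tau$ at many positions and show that one of the resulting signals is likely to beat $x$.

\emph{Step 1: the likelihood ratio.}
Permutations preserve the mean, so the zero frequency does not affect comparisons within an orbit. We may thus center $x$ and write $x=\Sigma_0^{1/2}g$, where $g\sim\mathcal N(0,I_M)$ and $\Sigma_0$ is $\Sigma$ with its eigenvalue at $k=0$ set to zero. We may also replace $\Sigma^{-1}$ by the circulant matrix $Q$ with eigenvalues $1/f(\omega_k)$, where $1/f$ is extended continuously to zero.

For large $K$ and $0\leq a<K$, define $x^{(a)}\in G_{\Pi,L}x$ by
\[
x^{(a)}[a+i+\ell K]=x[a+\tau(i)+\ell K],\qquad i\in S,\ \ell\in\Z_L,
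\]
leaving the other entries unchanged. If $\Lambda_a:=x^TQx-(x^{(a)})^TQx^{(a)}$ is positive, then $x^\star\notin\Z_Mx$. Let $Y_{a\ell}=(U_i,W_i)_{i\in S}$, where
\[
U_i=(x^{(a)}-x)[a+i+\ell K],\qquad W_i=(Qx)[a+i+\ell K].
\]
The matrix $(Q_{i+\ell K,\,j+\ell'K})$, with $i,j\in S$, is block circulant. Its symbols $\frac1K\sum_{k\equiv r}e^{\I(i-j)\omega_k}/f(\omega_k)$ converge to $\langle v_i,v_j\rangle$ as $K\to\infty$, uniformly in $L$ and all $r$. Expanding the quadratic form gives
\begin{equation}\label{eq:Lambda}
\Lambda_a=\sum_\ell\Psi(Y_{a\ell})+o(1)\sum_\ell\|Y_{a\ell}\|^2,\qquad
\Psi=-2\sum_iU_iW_i-\sum_{i,j}\langle v_i,v_j\rangle U_iU_j.
\end{equation}

\emph{Step 2: an independent model.}
Choose an orthonormal basis $\phi_1,\dots,\phi_d$ of $F$, and use it to identify $F$ with $\R^d$. For $\xi\in F$, put $J\xi=(\langle u_{\tau(i),i},\xi\rangle,\langle v_i,\xi\rangle)_{i\in S}$. By~\eqref{eq:T}, $\Psi(J\xi)=\|\xi\|^2-\|T^*\xi\|^2$. For standard Gaussian $\xi$, therefore,
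\[
\log\E e^{\theta\Psi(J\xi)/2}=-\tfrac12\log\det(I+\theta(V-I))
\]
whenever the left side is finite. This convex function vanishes at $0$ and $1$. By Lemma~\ref{lem:det}, the rate function of $\Psi(J\xi)$ takes the value $\kappa_\tau$ at zero. The rate function is finite and continuous on $\R$, because $V$ has eigenvalues on both sides of $1$. Cram\'er's theorem now provides $t>0$ and $B\geq1$ such that, for i.i.d.\ standard Gaussian $\xi_\ell$ and large $L$,
\begin{equation}\label{eq:event}
\Prob\Big(\sum_\ell\Psi(J\xi_\ell)\geq tL,\ \ \sum_\ell\|\xi_\ell\|^2\leq BL\Big)\geq e^{-(\kappa+\delta/2)L}.
\end{equation}
Here $B$ is taken so large that violating the second condition is much less likely than the right side.

\emph{Step 3: coupling.}
Each coordinate of $Y_{a\ell}$ is the inner product of $g[a+\ell K+\cdot\,]$ with a vector that does not depend on $a$ or $\ell$. Identify $\Z_M$ with the integers in $(-M/2,M/2]$. These vectors then converge in $\ell^2(\Z)$ to $u_{\tau(i),i}$ and $v_i$. Indeed, their squared norms and their individual entries are convergent Riemann sums. The nodes near zero are controlled as in Lemma~\ref{lem:riemann}, with the help of Cauchy--Schwarz in the case of the entries.

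Given $0<\rho<1$, choose orthonormal $\phi_1',\dots,\phi_d'$, supported in some interval $[-n,n]$, with $\|\phi_b'-\phi_b\|\leq\rho$. Set $\xi_{a\ell}=(\langle\phi_b',g[a+\ell K+\cdot\,]\rangle)_{b\leq d}$. Let $a$ range over the first $\lfloor K/(2n+1)\rfloor$ non-negative multiples of $2n+1$. The $\xi_{a\ell}$ are then i.i.d.\ standard Gaussian. For large $M$, each coordinate of $Y_{a\ell}-J\xi_{a\ell}$ is a linear functional of $g$ of norm at most $C\rho$. Here and below, $C$ does not depend on $\rho$.

Let $E_a$ be the event in~\eqref{eq:event} for the vectors $(\xi_{a\ell})_\ell$. We claim that $\E[gg^T\mid E_a]\preceq BI$. The component of $g$ orthogonal to these $dL$ coordinates is independent of them. Changing the sign of a single $\xi_{a\ell}$ preserves $E_a$, so there are no cross terms between different $\ell$. Exchangeability gives $\E[\|\xi_{a\ell}\|^2\mid E_a]\leq B$, and the claim follows.

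Consequently $\E[\sum_\ell\|Y_{a\ell}-J\xi_{a\ell}\|^2\mid E_a]\leq C\rho^2L$. With conditional probability at least $1-C\rho$ this sum is at most $\rho L$, and then~\eqref{eq:Lambda} gives $\Lambda_a\geq(t-C\sqrt\rho-o(1))L$. Fixing $\rho$ small enough, we obtain for large $K$
\[
\Prob(\Lambda_a>0\mid E_a)\geq1-\delta/2.
\]

\emph{Step 4: second moment.}
Let $Z$ count the positions $a$ at which $E_a$ occurs, and let $Z'\leq Z$ count those at which also $\Lambda_a>0$. The variable $Z$ is binomial, with $\E Z\geq Ke^{-(\kappa+\delta)L}$ for large $K$ and $L$. We may assume $\delta<1$, and then
\[
\Err\geq\Prob(Z'>0)\geq\frac{(\E Z')^2}{\E Z^2}\geq(1-\delta/2)^2\frac{(\E Z)^2}{\E Z+(\E Z)^2}\geq(1-\delta)\frac{\E Z}{1+\E Z}.\qedhere
\]
\end{proof}

\section{Ordering algorithms}\label{sec:alg}

We give two ways of finding the neighbors of each $z_m$. The signal is then read off as in Section~\ref{sec:reduction}. In both cases we show that the algorithm succeeds for all $x$ in an open set of the stated probability. By~\eqref{eq:consistent}, the same guarantees therefore hold in the limit when the input is the moment estimate $\tilde x$.

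\subsection{Nearest neighbors}

The first algorithm joins each point $z$ to the two other points $z'$ that minimize $\|H(z-z')\|$.

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Take $A$ large, and approximate $\min(f,A)$ uniformly from below by an even trigonometric polynomial $h\geq0$. By Lemma~\ref{lem:gap}, we can arrange that $\gamma_h(j)\geq\gamma(1)+\eta_0/2$ for all $|j|\geq2$.

Let $2\leq|j|\leq M/2$. We have $\mu^h_r(j)\leq\min\{\mu_r(j),4A\}$, and $\sum_{r\in\Z_L}\mu_r^h(j)=2L\gamma_h(j)$ once $M>2\deg h$. For small $\epsilon$ and large $L$, the retained $\mu_r^h(j)$ thus sum to at least $L(2\gamma(1)+3\eta_0/4)$. By Lemma~\ref{lem:riemann}, the retained $\mu_r(1)$ are bounded and sum to at most $L(2\gamma(1)+\eta_0/4)$.

Apply Bernstein's inequality to~\eqref{eq:mu}. Except with probability $e^{-cL}$, the squared distance of a given pair lies below $L(2\gamma(1)+\eta_0/2)$ if the points are neighbors, and above this value otherwise. A union bound over the pairs completes the proof.
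\end{proof}

For smooth priors, the same algorithm succeeds because consecutive points lie close to a straight line.

\begin{proof}[Proof of Theorem~\ref{thm:main}(d)]
Take $\epsilon=1/100$. Put $I_p=\int_{1/K}^\pi\omega^{p-\beta}d\omega$ and $\vartheta=I_4/I_2\geq K^{-2}$. For $\beta=3$ we have $\vartheta\asymp1/\log K$, and for $\beta>3$ and large $K$ we have $\vartheta\leq K^{-c}$.

In each retained class, the node nearest to zero is at distance between $2\pi\epsilon/K$ and $\pi/K$. By~\eqref{eq:alias}, $\mu_r(1)\asymp I_2$, and the retained eigenvalues of the covariance of $z_{m+1}-2z_m+z_{m-1}$ are $O(\vartheta I_2)$. We claim that for $1\leq|j|\leq M/2$, at least $L/10$ retained frequencies satisfy
\begin{equation}\label{eq:far}
\mu_r(j)\gtrsim\min(|j|,K)\,I_2.
\end{equation}
If $|j|\leq K$, the nodes with $|\omega_k|\leq\pi/|j|$ contribute $\gtrsim j^2K^{\beta-3}$ when $\beta>3$, and $\gtrsim j^2\log(2K/|j|)$ when $\beta=3$. Both are $\gtrsim|j|I_2$. If $|j|>K$, the average of $\cos(2\pi jr/M)$ over $r\in(-L/2,L/2]$ is at most $1/(L|\sin(\pi j/M)|)\leq1/2$. So this cosine is at most $3/4$ for at least $L/7$ values of $r$, of which at least $L/10$ are retained. For these, the single node $k=r$ contributes $\gtrsim K^{\beta-1}\gtrsim KI_2$. This proves~\eqref{eq:far}.

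Let $s=\vartheta^{-1/24}$, so that $s\to\infty$ and $s^4\leq K$. Measure vectors by $|z|=\|Hz\|/\sqrt{LI_2}$. By~\eqref{eq:smallball}, \eqref{eq:far} and the upper tail of $\chi^2$, the following hold for all $m$, except with probability $M^2(C/s)^{L/10}$:
\[
s^{-1}<|z_{m+1}-z_m|<s,\qquad |z_{m+1}-2z_m+z_{m-1}|<s\sqrt\vartheta=s^{-11},
\]
and $|z_{m+j}-z_m|>s$ for $s^4<|j|\leq M/2$. Write $d=|z_{m+1}-z_m|$. For $2\leq|j|\leq s^4$, the vector $z_{m+j}-z_m$ differs from $j(z_{m+1}-z_m)$ by a sum of at most $j^2$ second differences. Hence, for large $s$,
\[
|z_{m+j}-z_m|\geq2d-s^{-3}>d+s^{-11}\geq|z_{m\pm1}-z_m|.
\]
The algorithm succeeds, so $\Err\leq M^2(C/s)^{L/10}$. Both stated bounds follow.
\end{proof}

\subsection{A window test with the optimal exponent}

To reach the exponent $\kappa$, we test a whole window of points at once. Let $C_w$ be the covariance of $(X_i-X_0)_{0<|i|\leq w}$. For a list $(\zeta_{-w},\dots,\zeta_w)$ of vectors in $\R^L$, form the matrix
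\[
\hat C_{ij}=\frac1{L'}\langle H(\zeta_i-\zeta_0),H(\zeta_j-\zeta_0)\rangle,\qquad 0<|i|,|j|\leq w.
\]
The \emph{score} of the list is
\[
\KL\big(\mathcal N(0,\hat C)\,\|\,\mathcal N(0,C_w)\big)=\tfrac12\big[\tr(C_w^{-1}\hat C)-\log\det(C_w^{-1}\hat C)-2w\big].
\]
The algorithm has parameters $\epsilon,t,D,w$ and $\kappa'<\kappa$, which will depend only on $f$ and $\delta$.

\begin{enumerate}
\item Join $z$ and $z'$ whenever $\|H(z-z')\|^2<tL$. Stop if some vertex has degree larger than $2D$.
\item For each vertex $z$, search for a simple path $(\zeta_{-w},\dots,\zeta_w)$ with $\zeta_0=z$ that has score below $\kappa'$ and contains every vertex within graph distance $w/D$ of $z$. Declare $\zeta_{-1}$ and $\zeta_1$ to be the neighbors of $z$.
\end{enumerate}

The first step costs $O(M^2L)$ operations. The second examines at most $(2D)^{2w}$ paths per vertex. The next lemma will show that, when the true window has a small score, no path with the wrong neighbors can pass the test.

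\begin{lemma}\label{lem:rigid}
Assume~\eqref{eq:rough}. For every $D\geq1$ and $\kappa'<\kappa$ there is $w$ with the following property. Let $\psi:\{-w,\dots,w\}\to\Z$ be injective, with $\psi(0)=0$ and $|\psi(i+1)-\psi(i)|\leq D$, and suppose that its image contains all integers of absolute value at most $w/D$. If $\Ch_w(\psi)\leq\kappa'$, then $\{\psi(-1),\psi(1)\}=\{-1,1\}$.
\end{lemma}

\begin{proof}
Suppose that there is a counterexample $\psi_w$ for every $w$. The steps are bounded, so a subsequence converges pointwise to an injection $\psi:\Z\to\Z$ with steps of size at most $D$. It satisfies $\psi(0)=0$ and $\{\psi(-1),\psi(1)\}\neq\{-1,1\}$. By monotonicity in the window size, $\Ch_w(\psi)\leq\kappa'$ for every $w$.

First, only finitely many steps of $\psi$ have size at least two. Otherwise, for any $n$, choose $n$ such steps $i\to i+1$ so that both the indices $i$ and their images $\psi(i)$ are far apart. By the Riemann--Lebesgue lemma, we can make the covariance of the $n$ increments $X_{i+1}-X_i$ arbitrarily close to $2\gamma(1)I$. Likewise, the covariance of the increments $X_{\psi(i+1)}-X_{\psi(i)}$ is arbitrarily close to a diagonal matrix with entries in $\{2\gamma(2),\dots,2\gamma(D)\}$. By Lemma~\ref{lem:gap}, taking $\theta=1/2$, the Chernoff information between these laws is at least $cn$, with $c>0$ independent of $n$. This exceeds $\kappa'$ for large $n$, a contradiction.

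By injectivity, $\psi$ is therefore eventually monotone at each end, and its two ends go in opposite directions. After a reflection, $\psi(i)=i+c_\pm$ as $i\to\pm\infty$.

Next, $\psi$ is onto. Given $m\in\Z$, choose $n$ so large that these formulas hold for $|i|\geq n-D$ and that $\psi(-n+D)<m<\psi(n-D)$. Far along the subsequence, $\psi_w$ agrees with $\psi$ on $[-n,n]$ and has $m$ in its image. At time $n$ it has used the $D+1$ consecutive integers ending at $\psi(n)$. It can neither revisit nor jump over this block, so it stays above $\psi(n)$ afterwards. The same applies at the other end. Thus $m=\psi_w(i)=\psi(i)$ for some $|i|\leq n$.

Since $\psi$ is a bijection, counting gives $c_+=c_-$. So $\psi$ is an isometry of $\Z$ composed with a local permutation $\tau$, and $\tau\neq\mathrm{id}$ because $\psi$ is not an isometry. Isometries preserve the law of the increments of $X$. Hence $\kappa_\tau=\lim_w\Ch_w(\psi)\leq\kappa'<\kappa$, contradicting~\eqref{eq:kappa}.
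\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
We may assume $\delta<\kappa$ and $K\leq e^{\kappa L}$, since otherwise the bound is trivial. Let $\kappa'=\kappa-\delta/2$, and choose $\epsilon$ with $2\epsilon\kappa<\delta/4$. Distances and scores are unchanged by $m\mapsto m+K$, so union bounds over $m$ have $K$ terms.

\emph{Step 1: the graph contains the cycle.}
By Lemma~\ref{lem:riemann} and~\eqref{eq:mu}, we can choose $t$ so that $\Prob(\|H(z_{m+1}-z_m)\|^2\geq tL)\leq e^{-\kappa L}$. All neighbors are then joined, except with probability $Ke^{-\kappa L}$.

\emph{Step 2: the graph has no long edges.}
Since $\avg f=\infty$, there is an even trigonometric polynomial $h=\sum_{|n|\leq D}h_ne^{\I n\omega}$, with $D\geq1$ and $0\leq h\leq f$, whose mean $h_0$ satisfies $(4et/h_0)^{1/8}\leq e^{-3\kappa}$. Let $K>2D$ and $D<|j|\leq M/2$, and write $j=j_0+sK$ with $|j_0|\leq K/2$. Summing over an aliasing class gives
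\[
\mu_r(j)\geq\mu_r^h(j)=2h_0-2h_{j_0}\cos(2\pi sr/L).
\]
Either $|j_0|>D$, in which case $h_{j_0}=0$, or $s\not\equiv0\pmod L$. In both cases $h_{j_0}\cos(2\pi sr/L)$ has mean zero over $r$ and absolute value at most $h_0$. It is therefore at most $h_0/2$ for at least a third of the frequencies. For large $L$, at least $L/4$ retained frequencies have $\mu_r(j)\geq h_0$, and~\eqref{eq:smallball} yields
\[
\Prob\big(\|H(z_{m+j}-z_m)\|^2\leq tL\big)\leq(4et/h_0)^{L/8}\leq e^{-3\kappa L}.
\]
Except with probability $KMe^{-3\kappa L}\leq Ke^{-\kappa L}$, every edge joins indices at cyclic distance at most $D$.

\emph{Step 3: the true windows have small scores.}
Take $w$ from Lemma~\ref{lem:rigid}, and put $W=Dw$. Consider the Gaussian vector $(H(z_{m+i}-z_m))_{0<|i|\leq W}$ in $\R^{2W}\otimes\operatorname{range}H$. By~\eqref{eq:alias} and Lemma~\ref{lem:riemann}, for any $\eta>0$ and large $K$ its covariance lies between $(1-\eta)C_W\otimes I$ and $(1+\eta)C_W\otimes I$. Its density is then at most $e^{O(\eta L)}$ times that of $\mathcal N(0,(1+\eta)C_W\otimes I)$.

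Under $\mathcal N(0,C_W\otimes I)$, the matrix $\hat C$ is the empirical covariance of $L'$ independent vectors, and its Cram\'er rate function is the score. Multiplying $\hat C$ by $1+\eta$ changes a score of at most $\kappa'$ by $O(\eta)$, because $\tr(C_W^{-1}\hat C)$ is bounded on sublevel sets. As $\eta$ is arbitrary, the list $(z_{m+i})_{|i|\leq W}$ has score at least $\kappa'$ with probability at most $e^{-(\kappa'-o(1))L'}$. For large $K$ and $L$, all these lists have score below $\kappa'$, except with probability $Ke^{-(\kappa-3\delta/4)L}$.

\emph{Step 4: correctness.}
Assume the conclusions of Steps 1--3. The true path $(z_{m+i})_{|i|\leq w}$ contains every vertex within graph distance $w/D$ of $z_m$. Its score is below $\kappa'$, since passing to a marginal cannot increase $\KL$. So the search finds at least one path.

Any path it finds has the form $\zeta_i=z_{m+\psi(i)}$, where $\psi$ is injective, $\psi(0)=0$, and the steps have size at most $D$. Because the graph contains the cycle, the image of $\psi$ contains all integers of absolute value at most $w/D$. Let $\hat C$ be the matrix of this path, and put $\nu=\mathcal N(0,\hat C)$. The path was accepted, so the divergence of $\nu$ from the law of $(X_i-X_0)_i$ is below $\kappa'$. Also, $\hat C$ is a reordered principal submatrix of the matrix of the true window in Step 3. So the divergence of $\nu$ from the law of $(X_{\psi(i)}-X_0)_i$ is below $\kappa'$ as well. By~\eqref{eq:chernoff}, $\Ch_w(\psi)\leq\kappa'$, and Lemma~\ref{lem:rigid} shows that the declared neighbors are correct.

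For large $L$, the three exceptional probabilities sum to at most $Ke^{-(\kappa-\delta)L}$.
\end{proof}

\section{Explicit exponents}\label{sec:explicit}

Consider first the transposition of $0$ and $1$, for any $f$ satisfying~\eqref{eq:rough}. Here $T\phi=\phi-\langle v,\phi\rangle u$, with $u=u_{1,0}$, $v=v_1-v_0$ and $\langle u,v\rangle=2$. Hence $\tr(V-I)=\|u\|^2\|v\|^2-4=:4\Delta$. The matrix $V$ has two eigenvalues other than $1$, and they are reciprocal, so $\det(I+\theta(V-I))=1+4\theta(1-\theta)\Delta$. Thus
\begin{equation}\label{eq:swap}
\kappa\leq\kappa_{(0\,1)}=\tfrac12\log(1+\Delta),\qquad 1+\Delta=\avg{(1-\cos\omega)f}\,\avg{(1-\cos\omega)/f}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:explicit}]
Since $\avg{|2\sin(\omega/2)|^s}=\Gamma(1+s)/\Gamma(1+s/2)^2$, the value in~\eqref{eq:swap} is the one claimed. It remains to show that no other local $\tau\neq\mathrm{id}$ is cheaper.

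\emph{Step 1: reduction to traces.}
Take $\theta=1/2$ in Lemma~\ref{lem:det}. For each eigenvalue $\lambda$ of $V_\tau$, use $(\frac{1+\lambda}2)^2=\lambda(1+\frac{\lambda+\lambda^{-1}-2}4)$. Since $\det V_\tau=1$, and $V_\tau^{-1}$ has the same eigenvalues as $V_{\tau^{-1}}$,
\begin{equation}\label{eq:trace}
e^{4\kappa_\tau}\geq1+\tfrac14\tr(V_\tau-I)+\tfrac14\tr(V_{\tau^{-1}}-I).
\end{equation}

\emph{Step 2: Fourier coefficients.}
Put $d=\beta/2\in[1/2,1]$. The $j$-th Fourier coefficient of $|2\sin(\omega/2)|^{2e}$, for $e\geq0$, is
\[
\frac{(-1)^j\,\Gamma(1+2e)}{\Gamma(1+e+j)\,\Gamma(1+e-j)};
\]
see, for instance,~\cite{Hosking}. With $e=d$, the coefficients $q_j$ of $1/f$ satisfy $q_{j+1}=q_j(j-d)/(j+1+d)$, $\sum_jq_j=0$ and $q_j=O(|j|^{-1-\beta})$. Put $\alpha_a=q_{a+1}-q_a$ and $b_a=\gamma(a+1)-\gamma(a)$. The differences $b_a-b_{a-1}$ are the coefficients with $e=1-d$, and $b_{-1}=-b_0$. Induction gives $\alpha_1,b_1>0$ and, for $a\geq1$,
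\begin{equation}\label{eq:rec}
\alpha_{a+1}=\frac{a-d}{a+2+d}\,\alpha_a,\qquad b_{a+1}=\frac{a+d}{a+2-d}\,b_a.
\end{equation}
In particular, $\alpha_a\geq0$, the function $\gamma$ is Lipschitz and increasing in $|j|$, and $b_2\geq3b_1/5$.

\emph{Step 3: the trace as a sum of non-negative terms.}
By~\eqref{eq:T},
\[
\tr(V_\tau-I)=2\sum_i\langle u_{\tau(i),i},v_i\rangle+\sum_{i,j}q_{i-j}\langle u_{\tau(i),i},u_{\tau(j),j}\rangle.
\]
Substitute $v_i=\sum_jq_{i-j}u_{j,i}$, which converges in $\ell^2$, and
\[
\langle u_{i,j},u_{k,l}\rangle=\gamma(i-l)+\gamma(j-k)-\gamma(i-k)-\gamma(j-l).
\]
Using $\sum_jq_j=0$ and then $-q_j=\sum_{a\geq j}\alpha_a$ for $j\geq1$, we get
\[
\tr(V_\tau-I)=\sum_{i,j}(-q_{i-j})\big[\gamma(\tau(i)-\tau(j))-\gamma(i-j)\big]=2\sum_{a\geq1}\alpha_aS_a,
\]
where
\[
S_a=\sum_{0<j-i\leq a}\big[\gamma(\tau(j)-\tau(i))-\gamma(j-i)\big].
\]
Applying $\tau$ to the set of unordered pairs at distance at most $a$ exchanges finitely many of them for equally many pairs at larger distance. Hence $S_a\geq0$. An adjacent transposition has $S_a=2b_a$, so $\Delta=\sum_{a\geq1}\alpha_ab_a$.

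Now let $\tau$ be any other local permutation different from the identity. Its steps into the first moved point and out of the last moved point have size at least two. If there is a third such step, then $S_1\geq3b_1$. Otherwise $\tau$ reverses an interval of at least three points, both steps have size at least three, and $S_1\geq2(b_1+b_2)\geq3b_1$. The same applies to $\tau^{-1}$. By~\eqref{eq:trace},
\begin{equation}\label{eq:other}
e^{4\kappa_\tau}\geq1+3\alpha_1b_1.
\end{equation}

\emph{Step 4: comparison.}
By~\eqref{eq:rec}, the term $\alpha_{a+1}b_{a+1}$ equals $\alpha_ab_a$ times $(a^2-d^2)/((a+2)^2-d^2)$. This factor is at most $3/35$ for $a=1$, and at most $a^2/(a+2)^2$ in general. Therefore
\[
\Delta\leq\alpha_1b_1\Big(1+\frac3{35}\sum_{a\geq2}\frac{36}{a^2(a+1)^2}\Big)\leq\frac65\,\alpha_1b_1.
\]
Let $\omega,\omega'$ be independent with density $(1-\cos\omega)/2\pi$. By~\eqref{eq:swap},
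\[
1+\Delta=\E\cosh\Big(\beta\log\Big|\frac{\sin(\omega/2)}{\sin(\omega'/2)}\Big|\Big).
\]
This increases with $\beta$ and equals $3/2$ at $\beta=2$, so $\Delta\leq1/2$. It follows that $(1+\Delta)^2\leq1+\frac52\Delta\leq1+3\alpha_1b_1$. Together with~\eqref{eq:other}, this gives $\kappa_\tau\geq\frac12\log(1+\Delta)$.
\end{proof}

\section{Discussion}

\paragraph{Super-resolution limits.}
Two different mechanisms limit the resolution. Three moments contain of order $L^2$ numbers, which restricts $M$ when only these moments can be estimated. More observations remove that restriction, but they carry no information about the order of the sub-signals. Conjecture~6.1 of~\cite{BJLSS} ends with the prediction that the resolution is unlimited as $N\to\infty$. If this is read as exact recovery of a signal drawn from a power-law prior, with $L$ a large constant, Theorem~\ref{thm:main} shows that it is true for $\beta>3$ and false for $\beta<3$. The lower bound uses only local rearrangements, so it does not exclude approximate recovery beyond the limit.

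\paragraph{The size of the exponent.}
For the prior $f=1/|\omega|$ used in~\cite{BJLSS}, formula~\eqref{eq:swap} gives $\kappa<0.074$. In the experiments there with $M\leq240$ and $L\approx M^{2/3}$, the quantity $Ke^{-\kappa L}$ is not small. This suggests that the reported difficulty is partly statistical. Our asymptotic results do not prove it at those sizes.

\paragraph{Other priors.}
When $\avg f<\infty$, parts (a) and (b) of Theorem~\ref{thm:main} show that the limit is exponential in $L$, but they do not determine the exponent. Points that are far apart on the cycle can then be mistaken for neighbors, and non-local rearrangements may dominate. For $2<\beta<3$ the exponent is given by~\eqref{eq:kappa}, but we have not shown that an adjacent transposition attains it.

\appendix

\section{Proof of Proposition~\ref{prop:orbit}}\label{app:orbit}

We evaluate the Jacobian of the mixed bispectrum at signals whose Fourier coefficients are roots of unity. The Jacobian then splits into blocks, one for each color of a coloring of the frequencies. Roots of unity are used in a similar spirit in~\cite{FOS}. The first lemma supplies a coloring for which every block has full rank.

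\begin{lemma}\label{lem:color}
There is an absolute constant $c_1>0$ such that, for $2\leq n\leq c_1L$, some coloring $\chi:\Z_L\to\Z_n$ has the following property. For each $s\in\Z_n$, the only $v\in\C^{L}$ satisfying
\begin{equation}\label{eq:color}
v_a+v_b+v_c=0\quad\text{whenever}\quad a+b+c=0\ \text{ and }\ \chi(a)+\chi(b)+\chi(c)=s
\end{equation}
is $v=0$.
\end{lemma}

\begin{proof}
Fix real $\theta_1,\theta_2,\theta_3$ such that $1,\theta_1,\theta_2,\theta_3$ are rationally independent, and put $\theta_4=-2\theta_1$. Modulo $1$, these four numbers are distinct, and for all $j,k,l\in\{1,2,3,4\}$:
\begin{enumerate}[label=(F\arabic*)]
\item $\theta_2+\theta_j+\theta_k\neq0$;
\item the numbers $\theta_1+\theta_j$, $\theta_2+\theta_k$ and $\theta_3+\theta_l$ are not all equal.
\end{enumerate}
For $i=1,2,3$, let $A_i$ consist of $2n$ consecutive residues starting at $\lfloor\theta_iL\rfloor$, colored $0,0,1,1,\dots,n-1,n-1$. Give color $1$ to the interval $A_4=-(A_1+A_1)$, and color $0$ to the remaining set $B$. Each $A_j$ lies within $O(n)$ of $\theta_jL$. We take $c_1$ small compared with all the nonzero distances involved above. The $A_j$ are then disjoint, and $B$ consists of four arcs.

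Let $v$ satisfy~\eqref{eq:color}, and let $a_i,a_i+1\in A_i$ have color $s$. If $b-1$, $b$ and $c=-a_i-b$ lie in $B$, the triples $(a_i,b,c)$ and $(a_i+1,b-1,c)$ give
\[
v_b-v_{b-1}=v_{a_i+1}-v_{a_i}.
\]
Some $b$ qualifies for all three $i$, so the right side has a common value $\lambda$. By (F2), every pair $b-1,b\in B$ qualifies for at least one $i$. Thus $v$ has slope $\lambda$ along each arc of $B$.

Let $b$ and $b'=b+|A_j|+1$ be the points of $B$ on either side of $A_j$. By (F1), the interval from $-a_2-b'$ to $-a_2-b$ lies in $B$. The triples $(a_2,b,-a_2-b)$ and $(a_2,b',-a_2-b')$ then give $v_{b'}-v_b=\lambda(|A_j|+1)$. Summing increments around the circle yields $L\lambda=0$. So $v$ equals a constant $\eta$ on $B$.

If $a\in A_2$ and $a'\in\bigcup_jA_j$, then $-a-a'\in B$ by (F1). Hence $v_a+v_{a'}=-\eta$ whenever $\chi(a)+\chi(a')=s$. Since $A_2$ contains every color, on $\bigcup_jA_j$ we have $v=\varphi\circ\chi$ for a function $\varphi$ on $\Z_n$ satisfying
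\[
\varphi(t)+\varphi(s-t)=-\eta.
\]
The triples in $A_1\times A_1\times A_4$ give
\[
\varphi(t)+\varphi(s-1-t)=-\varphi(1).
\]
Subtracting shows that $\varphi$ has constant increments around $\Z_n$, so $\varphi$ is constant. The second equation gives $\varphi=0$, and the first gives $\eta=0$.
\end{proof}

We pass from the rank of the Jacobian to uniqueness through the following result.

\begin{thm}[{Massarenti and Mella~\cite[Theorem~1.5]{MM}}]\label{thm:MM}
Let $\X\subset\mathbf P^r$ be an irreducible complex variety of dimension $m$, contained in no hyperplane. Suppose that $(K+1)m+K\leq r$, that the variety of $(K+1)$-secants of $\X$ has dimension $(K+1)m+K$, and that the Gauss map of $\X$ is generically finite. Then a general point of the variety of $K$-secants lies on a unique $(K-1)$-plane spanned by $K$ points of $\X$.
\end{thm}

\begin{proof}[Proof of Proposition~\ref{prop:orbit}]
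Take $c_0=\min(c_1/2,1/7)$ and $n=K+1$. For $y\in\C^L$, let
\[
\mathcal B(y)=\sum_{s\in\Z_L}(R_sy)^3\in\mathrm{Sym}^3\C^L.
\]
Up to nonzero constants, its Fourier coordinates are the distinct monomials $\hat y_a\hat y_b\hat y_c$ with $a+b+c=0$. The third moment is proportional to $\sum_{k=0}^{K-1}\mathcal B(z_k)$. Let $\X$ be the closure of the image of $\mathcal B$ in the projective space with these coordinates. It is an irreducible toric variety contained in no hyperplane.

\emph{Secant dimension.}
Let $\zeta=e^{2\pi\I/n}$, and take $\hat y^{(i)}_a=\zeta^{i\chi(a)}$ for $i\in\Z_n$. Write a tangent vector at these $n$ signals as $(\hat y_a^{(i)}v_a^{(i)})_{i,a}$. If the differential of $\sum_i\mathcal B(y^{(i)})$ annihilates it, then for each $s$ the vector $\sum_i\zeta^{is}v^{(i)}$ satisfies~\eqref{eq:color}. By Lemma~\ref{lem:color} and Fourier inversion on $\Z_n$, all $v^{(i)}$ vanish. So the differential is injective. It follows that $\dim\X=L-1$ and that the variety of $(K+1)$-secants has dimension $(K+1)L-1$. This gives the first two conditions of Theorem~\ref{thm:MM}.

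\emph{Gauss map.}
Let $e_i$ be the standard basis of $\C^L$. The Fourier transform of $e_0$ has no zeros, so $[\mathcal B(e_0)]$ lies in the open torus orbit and is a smooth point of $\X$. It suffices to show that the second fundamental form has trivial kernel there. The affine tangent space is spanned by the cubics $\sum_sR_s(e_0^2e_i)$, which contain no square-free monomial. Suppose that $t=\sum_it_ie_i$ represents an element of the kernel. Then $\sum_sR_s(e_0\,t\,e_j)$ lies in the tangent space for every $j$.

Given $i\neq0$, choose $j$ with $j\neq\pm i$, $2j\neq0$ and $2j\neq i$. This is possible because $L\geq7$. The only ordered pair in $\{0,i,j\}$ with difference $j$ is then $(0,j)$. So the coefficient of $e_0e_ie_j$ in $\sum_sR_s(e_0\,t\,e_j)$ is $t_i$, and $t_i=0$. Thus $t$ is a multiple of $e_0$, which is zero as a projective tangent vector.

\emph{Conclusion.}
Theorem~\ref{thm:MM} applies. The codimension of $\X$ is at least $KL>K$, so by the trisecant lemma (see~\cite{CC}) the span of $K$ general points meets $\X$ only in those points. Let $(z_k)$ be general, and suppose that $\sum_k\mathcal B(z_k')=\sum_k\mathcal B(z_k)$. This sum does not lie on the variety of $(K-1)$-secants, so both families are linearly independent. They span the same plane and therefore define the same $K$ points of $\X$. By linear independence, $\mathcal B(z_k')=\mathcal B(z_k)$ after reordering.

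The exceptional tuples lie in a proper algebraic subset of $\C^M$, which meets $\R^M$ in a null set. Finally, a real signal with non-vanishing Fourier transform is determined among real signals, up to a shift, by its bispectrum~\cite{BBMZS}. So each $z_k'$ is a shift of $z_k$, as required.
\end{proof}

\end{document}
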